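# Which Switching Systems Admit a Well-Specified Koopman Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent learning and control guarantees for switching systems assume that the Koopman operators of all modes are Hilbert–Schmidt on one reproducing kernel Hilbert space, and that they satisfy a source condition. We ask which systems meet these assumptions for at least one kernel. For a continuous, strictly positive definite kernel on a compact state space, we show that the system must be a finite automaton with exponentially contracting cells. With a single control value, this condition is also sufficient. With two or more, sufficiency depends on the growth of the derivatives of the modes, and we locate both thresholds. Every contracting system on a convex body with $\ln\|D^p\mathfrak f_u\|=o(p^2)$ has a Hilbert–Schmidt model, and the source condition can be met when $\ln\|D^p\mathfrak f_u\|=O(p\ln p)$. For any growth faster than $p^2$, respectively $p\ln p$, we construct two smooth contractions of an interval for which the only continuous kernels meeting the assumptions are constant.

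## 1 Introduction and related works

A switching system on a state space $\mathcal X$, with a finite control set $\mathcal U$, evolves according to
$$x_{t+1}=\mathfrak f_{u_t}(x_t),\qquad u_t\in\mathcal U. \tag{1}$$
The Koopman approach lifts the state to $z_t=\psi_{x_t}$, where $\psi$ is the feature map of a reproducing kernel Hilbert space (RKHS) $\mathcal H$. This replaces (1) by the linear switching model [2]
$$z_{t+1}=\mathcal K_{u_t}z_t. \tag{2}$$

Caldarelli, Kachaiev, Molinari and Rosasco [1] estimate the operators $\mathcal K_u$ by kernel regression and use them for model predictive control. They assume that the model is *well specified*, meaning that each $\mathcal K_u$ is Hilbert–Schmidt, and that a *source condition* holds. Both assumptions are familiar from operator regression for Markov chains [3], where noise makes the transition operator smoothing. System (1) has no noise, and one space must serve all of its modes. Since the kernel is a design choice, we ask:

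> *For which systems (1) does some kernel make the model (2) well specified?*

Existing necessary conditions concern a single map. Colbrook et al. [4] characterize compactness on a given RKHS through Gram matrices, and deduce restrictions such as boundedness of the image of the map. In a stationary deterministic setting, compactness forces a finite-dimensional space [5, Proposition 18]. Multiple limit sets obstruct continuous finite-dimensional linear embeddings [6]. The closest precursor of our first theorem is due to Kamowitz [7]: the map behind a compact endomorphism of a commutative semisimple Banach algebra shrinks a connected character space to a point. An RKHS need not be an algebra, and results on one map do not cover aperiodic switching.

Sufficient conditions come from the theory of transfer operators. Holomorphic contractions induce nuclear operators [8]. Jézéquel [9, 10] builds Hilbert spaces of ultradifferentiable functions for hyperbolic dynamics, and derivative growth $\exp(Cp^{\upsilon})$ with $\upsilon<2$ appears in [10] as a sufficient condition for a trace formula. Our existence theorem adapts this idea. We know of no earlier result showing that such regularity is needed when *every* continuous kernel is allowed.

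**Contributions.** We prove the following.

- Compactness of the $\mathcal K_u$ forces exponential contraction under arbitrary switching, up to a finite automaton (Theorem 2.4).
- For one control value, this condition is also sufficient, with no smoothness (Proposition 2.8).
- For sufficiently smooth modes, a well-specified model that observes the state exists if and only if the system is contracting. For Gevrey modes, the source condition can be met as well (Theorem 3.1).
- Both smoothness requirements are of optimal order, already for two contractions of an interval (Theorem 3.2). This is our main result.

**Outline.** Section 2 derives the necessary condition, and Section 3 determines when it is sufficient. Section 4 examines the Duffing oscillator, and Section 5 concludes. All proofs are in the appendices.

**Notations.** For a positive definite (p.d.) kernel $k$, we set $\psi_x=k(x,\cdot)$ and $\Psi(\mathcal X)=\{\psi_x:x\in\mathcal X\}$. The kernel is *strictly* p.d. if features of distinct points are linearly independent. For a word $w=(u_0,\dots,u_{n-1})$ of length $|w|=n$, we write $\mathfrak f_w=\mathfrak f_{u_{n-1}}\circ\dots\circ\mathfrak f_{u_0}$ and $\mathcal K_w=\mathcal K_{u_{n-1}}\cdots\mathcal K_{u_0}$. The empty word gives the identity. We let $|g|_p$ be the supremum over $\mathcal X$ of the multilinear operator norm of $D^pg$, so that $|g|_0$ is the sup norm. Constants $C,c>0$ may change from line to line.

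## 2 Well-specified models and contraction

### 2.1 Assumptions on the lifting

We start from Assumptions 2.8–2.10 of [1].

**Assumption 2.1 (Bounded kernel).** The number $\kappa:=\sup_x\|\psi_x\|_{\mathcal H}$ is finite.

**Assumption 2.2 (Well-specified model).** Each $u\in\mathcal U$ admits a Hilbert–Schmidt operator $\mathcal K_u$ on $\mathcal H$ with $\mathcal K_u\psi_x=\psi_{\mathfrak f_u(x)}$ for all $x$.

By the reproducing property, the adjoint acts by composition: $\mathcal K_u^*g=g\circ\mathfrak f_u$.

**Assumption 2.3 (Source condition).** There are probability measures $\rho_u$, an exponent $r\in(1/2,1]$ and Hilbert–Schmidt operators $B_u$ such that
$$\mathcal K_u=B_u\Sigma_u^{\,r-1/2},\qquad \Sigma_u:=\int\psi_x\otimes\psi_x\,\rho_u(dx).$$

### 2.2 Structure of the dynamics

None of these assumptions mentions stability. Our first result shows that they imply a strong form of it.

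**Theorem 2.4 (Automaton and contraction).** *Let Assumption 2.1 hold, and let Assumption 2.2 hold with "compact" in place of "Hilbert–Schmidt".*

*(i) The products are uniformly bounded: $\Gamma:=\sup_w\|\mathcal K_w\|<\infty$.*

*(ii) Suppose also that $k$ is strictly p.d. and that $\Psi(\mathcal X)$ is closed in $\mathcal H$. Then $\mathcal X$ has a finite partition into cells such that each $\mathfrak f_u$ maps each cell into a cell. Moreover, there are $C$ and $\theta\in(0,1)$ such that*
$$\|\psi_{\mathfrak f_w(x)}-\psi_{\mathfrak f_w(x')}\|_{\mathcal H}\le C\theta^{|w|}\,\|\psi_x-\psi_{x'}\|_{\mathcal H} \tag{3}$$
*for every word $w$ and all $x,x'$ in a common cell. If $\Psi(\mathcal X)$ is connected, there is only one cell.*

The proof is in Appendix A.1. Closedness of $\Psi(\mathcal X)$ holds for every continuous kernel on a compact space, and for the Gaussian kernel on any closed subset of $\mathbb R^d$.

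**Remark 2.5 (Role of the hypotheses).** Part (ii) needs both hypotheses. A circle rotation with the linear kernel satisfies all assumptions except strict positive definiteness. The map $n\mapsto n+1$ on $\mathbb N_0$, with features $(\cos n,\sin n,e_n/n!)\in\mathbb R^2\oplus\ell^2$, satisfies Assumptions 2.1 and 2.2 with a strictly p.d. kernel, but $\Psi(\mathcal X)$ is not closed. In neither example do distinct trajectories approach each other.

**Remark 2.6 (Periodic vs. arbitrary switching).** Applying a single-map result to each $\mathfrak f_w$ would only give stability under periodic switching. Even for matrices, this is strictly weaker than exponential stability under arbitrary switching [11].

**Remark 2.7 (Long horizons).** In [1], a horizon-independent Lipschitz bound on the value function is obtained when $\max_u\|\mathcal K_u\|<1$. Under the hypotheses of (ii) this never happens, since it would put $0$ in $\Psi(\mathcal X)$. Part (i) makes the condition unnecessary. For the stage cost $\lambda^t(\|z-\psi_0\|^2_{\mathcal H}+c(u))$, every finite-horizon value function at time $0$ is Lipschitz on the ball of radius $b$, with constant $2\Gamma(\Gamma b+\kappa)/(1-\lambda)$.

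### 2.3 A single control value

Without switching, Theorem 2.4 identifies the only obstruction.

**Proposition 2.8 (One mode).** *Let $\mathfrak f$ be a continuous self-map of a compact metric space $\mathcal X$. Some continuous, strictly p.d. kernel satisfies Assumption 2.2 if and only if $\bigcap_n\mathfrak f^n(\mathcal X)$ is finite.*

The proof, in Appendix A.2, uses observables that vanish near the finite attractor. Under switching, the attractor can be all of $\mathcal X$, and no such observables exist.

## 3 Kernel design and smoothness thresholds

In this section, $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior, and the modes $\mathfrak f_u:\mathcal X\to\mathcal X$ are $C^\infty$. We consider two growth conditions, as $p\to\infty$:
$$\max_u\ln^+|\mathfrak f_u|_p=o(p^2), \tag{S}$$
$$\max_u\ln^+|\mathfrak f_u|_p=O(p\ln p). \tag{G}$$
Condition (G) says that the modes belong to some Gevrey class. It holds for analytic modes, and it implies (S).

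### 3.1 Existence of a well-specified model

We say that a kernel *observes the state* if it is continuous and strictly p.d., and its RKHS contains the coordinate functions. The last property allows $x$ to be decoded linearly from $\psi_x$.

**Theorem 3.1 (Characterization).** *Under (S), the following are equivalent.*

*(a) Some kernel that observes the state makes every $\mathcal K_u$ compact.*

*(b) Some kernel that observes the state satisfies Assumption 2.2.*

*(c) There are $C$ and $\theta<1$ with $\|\mathfrak f_w(x)-\mathfrak f_w(x')\|\le C\theta^{|w|}\|x-x'\|$ for all $w,x,x'$.*

*Under (G), they are also equivalent to:*

*(d) Some kernel that observes the state satisfies Assumptions 2.2 and 2.3, with every $\rho_u$ uniform on $\mathcal X$.*

The proof is in Appendix B. Among Gevrey systems and kernels that observe the state, the learning rate of [1, Theorem 2.11] can therefore be invoked exactly for the systems satisfying (c).

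### 3.2 Sharpness of the thresholds

Conditions (S) and (G) might look like artifacts of working with smooth observables. A kernel tailored to the system could be very rough, as in Proposition 2.8. The next theorem shows that this freedom does not help. Let $\mathcal X=[0,1]$, $\mathcal U=\{0,1\}$, and
$$\mathfrak f_0(x)=\tfrac23x+\xi(x),\qquad \mathfrak f_1(x)=\tfrac23x+\tfrac13. \tag{4}$$

**Theorem 3.2 (Contractions with no model).** *Let $(A_p)_{p\ge0}$ be positive numbers. In each case below there is a smooth $\xi:\mathbb R\to\mathbb R$, supported in $[1/2,1]$, with $|\xi|_1\le1/6$ and $|\xi|_p\le A_p$ for all $p$, for which (4) has the stated property.*

*(i) If $\ln A_p/p^2\to\infty$: every continuous p.d. kernel satisfying Assumption 2.2 is constant.*

*(ii) If $\ln A_p/(p\ln p)\to\infty$: every continuous p.d. kernel satisfying Assumptions 2.2 and 2.3, for any $\rho_0,\rho_1$ and any $r>1/2$, is constant.*

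The proof is in Appendix C. Both modes in (4) have slopes in $[1/2,5/6]$, so (c) holds, and each mode on its own has a well-specified model by Proposition 2.8. For $\xi=0$, the pair satisfies all three assumptions by Theorem 3.1. Since finitely many $A_p$ can be made as small as we like, an arbitrarily small $C^\infty$ perturbation can destroy every nonconstant well-specified model.

**Remark 3.3 (Origin of the thresholds).** The images of the two modes cover $\mathcal X$, so every lifted state has passed through arbitrarily many Hilbert–Schmidt operators. As a result, an observable can be described to accuracy $\eta$ with $\exp(C\sqrt{\ln(1/\eta)})$ bits, *including the description of the kernel*. Under the source condition, $C\ln^C(1/\eta)$ bits suffice. Beyond the two thresholds, a nonconstant observable $g$ and its image $g\circ\mathfrak f_0$ would reveal more bits of $\xi$ than this. Comparing metric entropies in this way goes back to Vitushkin and Kolmogorov; see [12].

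## 4 The Duffing benchmark

The simulations of [1] use the vector fields
$$v_u(x)=\big(x_2,\ -0.5x_2-x_1(4x_1^2-1)+0.5u\big),$$
with $\{-2,2\}\subset\mathcal U$. Let $\mathfrak f_u$ be the time-$h$ flow of $v_u$, or one step of a consistent explicit Runge–Kutta scheme.

**Proposition 4.1 (No compact model).** *Let $h>0$ be sufficiently small, and let $\mathcal X\subset\mathbb R^2$ be any forward-invariant set containing the unit disc. No bounded, continuous, strictly p.d. kernel makes both $\mathcal K_{-2}$ and $\mathcal K_2$ compact.*

The proof is in Appendix A.3. Each of $v_{\pm2}$ has a single equilibrium, which is stable, but alternating between them creates a saddle. The good performance reported in [1] is therefore obtained outside the well-specified regime, and changing the kernel would not bring the system inside it.

## 5 Conclusions

For deterministic switching systems, well-specifiedness imposes two requirements on the plant. The first is contraction under arbitrary switching, up to a finite automaton. The second is regularity, and it arises only because several modes share one space. The critical growth of $\ln|\mathfrak f_u|_p$ is $p^2$ for the Hilbert–Schmidt property and $p\ln p$ for the source condition.

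We have not settled the borderline case $\ln|\mathfrak f_u|_p\asymp p^2$, and Theorem 3.2 does not cover discontinuous kernels. Proposition 4.1 also motivates control guarantees that require only bounded Koopman operators.

## A Proofs of the structural results

### A.1 Proof of Theorem 2.4

Let $\mathcal S$ be the closure of $\{\mathcal K_w:|w|\ge1\}$ in operator norm. Let $\mathcal S_\infty\subset\mathcal S$ consist of the limits of sequences $\mathcal K_{w_n}$ with $|w_n|\to\infty$, and set
$$\mathcal N:=\bigcap_{S\in\mathcal S_\infty}\ker S.$$
Since $\mathcal S_\infty\mathcal K_u\subset\mathcal S_\infty$, the subspace $\mathcal N$ is invariant under every $\mathcal K_u$.

**Lemma A.1 (Compact semigroup).** *Let $k$ be bounded and p.d., and let every $\mathcal K_u$ be compact. Then $\Gamma<\infty$, and $\mathcal S$ is a compact semigroup of compact operators. Moreover, there are $C$ and $\theta\in(0,1)$ with $\|\mathcal K_wh\|\le C\theta^{|w|}\|h\|$ for all $w$ and all $h\in\mathcal N$.*

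*Proof.* We first prove a two-norm inequality of the kind used in [13]: for some $b<\infty$,
$$\|\mathcal K_u^*g\|\le\tfrac12\|g\|+b|g|_0\qquad\text{for all }g\in\mathcal H,\ u\in\mathcal U. \tag{5}$$
Otherwise, there are $u$ and unit vectors $g_n$ with $\|\mathcal K_u^*g_n\|>\frac12+n|g_n|_0$. Then $|g_n|_0\to0$, so $g_n\to0$ weakly. Compactness gives $\mathcal K_u^*g_n\to0$, a contradiction.

Composition does not increase $|\cdot|_0$. Iterating (5) therefore gives $\|\mathcal K_w^*g\|\le\|g\|+2b|g|_0$, and so $\Gamma\le1+2b\kappa$.

A product of length at least two has the form $\mathcal K_uB\mathcal K_{u'}$ with $\|B\|\le\Gamma$. Approximate the two outer factors by finite-rank operators. This places all such products arbitrarily close to a bounded subset of a finite-dimensional space, so $\mathcal S$ is compact.

Finally, there is an $n$ with $\|\mathcal K_w|_{\mathcal N}\|\le\frac12$ whenever $|w|=n$. If not, a limit point would be an element of $\mathcal S_\infty$ that does not vanish on $\mathcal N$. Splitting words into blocks of length $n$ gives the exponential bound. ∎

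This proves (i). Under the hypotheses of (ii), every element of $\mathcal S$ maps the closed set $Z:=\Psi(\mathcal X)$ into itself.

**Idempotents have uniformly separated images.** An idempotent $P\in\mathcal S$ is compact, so it has finite rank. The set $PZ\subset Z$ is linearly independent, hence finite. We claim that distinct points of $PZ$ are at distance at least some $\delta_0>0$, independent of $P$.

Otherwise, there are idempotents $P_n\to P$ and distinct $z_n,z_n'\in P_nZ$ with $z_n-z_n'\to0$. The limit $P$ is idempotent, so $PZ$ is finite, and $Pz_n=Pz_n'$ for large $n$. Then
$$z_n-z_n'=(P_n-P)(z_n-z_n'),$$
which is impossible once $\|P_n-P\|<1$.

**Long products factor through idempotents.** Let $S=\lim\mathcal K_{w_n}\in\mathcal S_\infty$. By compactness of $\mathcal S$, two distinct nonempty prefixes of $w_n$ have operators at distance $o(1)$. Thus $\mathcal K_{w_n}=A_nD_nB_n$, with $B_n,D_n\in\mathcal S$, $A_n\in\mathcal S\cup\{I\}$ and $\|D_nB_n-B_n\|\to0$. Along a subsequence we obtain $S=ADB$ with $DB=B$.

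Every nonempty compact Hausdorff topological semigroup contains an idempotent [14]. Applied to the closure of $\{D^j:j\ge1\}$, this gives an idempotent $P\in\mathcal S$ with $PB=B$. Hence $S=AB$ and $BZ\subset PZ$. Since $\|B\|\le\Gamma$ and $S$ was arbitrary, setting $\delta=\delta_0/\Gamma$ gives
$$z,z'\in Z,\quad\|z-z'\|<\delta\quad\Longrightarrow\quad z-z'\in\mathcal N. \tag{6}$$

**The cells.** Define $x\sim x'$ if $\psi_x-\psi_{x'}\in\mathcal N$, and take the equivalence classes as cells. Invariance of $\mathcal N$ shows that each mode maps cells into cells, and Lemma A.1 gives (3). By (6), the lifted cells are open in $Z$, so there is only one when $Z$ is connected.

It remains to show that there are finitely many cells. Each $S\in\mathcal S_\infty$ equals $S'\mathcal K_u$ for some $S'\in\mathcal S_\infty$ and some $u$. By (6), it follows that $x\sim x'$ whenever $\|\mathcal K_u(\psi_x-\psi_{x'})\|<\delta$ for all $u$. The set $\{(\mathcal K_uz)_{u\in\mathcal U}:z\in Z\}$ is totally bounded, which proves finiteness. ∎

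### A.2 Proof of Proposition 2.8

Let $A=\bigcap_n\mathfrak f^n(\mathcal X)$. If a suitable kernel exists, (3) covers $\Psi(A)$ by a fixed number of sets of arbitrarily small diameter. Hence $A$ is finite.

Conversely, suppose that $A$ is finite. By compactness, $\mathfrak f$ permutes $A$, and $\mathfrak f^n(\mathcal X)$ eventually lies in any given neighborhood of $A$. Choose disjoint open neighborhoods $O_a$ of the points $a\in A$, so small that $\mathfrak f(O_a)$ meets none of them except $O_{\mathfrak f(a)}$. For large $n$, the sets $\mathcal X_a=\mathfrak f^{-n}(O_a)$ form a clopen partition with $\mathfrak f(\mathcal X_a)\subset\mathcal X_{\mathfrak f(a)}$. Each of them contains exactly one point of $A$.

Let $\phi_1,\phi_2,\dots$ enumerate the functions $(t-\operatorname{dist}(\cdot,y))_+$, where $y$ ranges over a countable dense set and $t$ over the rationals with $0<t<\min\{1,\operatorname{dist}(y,A)\}$. Each vanishes near $A$, so $\phi_i\circ\mathfrak f^{n_i}=0$ for some $n_i\ge1$. Set $c_{i,n_i}=1$ and $c_{i,j}=2^{-i-j}c_{i,j+1}$, and define the continuous $\ell^2$-valued map
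$$\Phi(x)=\Big((\mathbf 1_{\mathcal X_a}(x))_{a\in A},\ \big(c_{i,j}\,\phi_i(\mathfrak f^j(x))\big)_{i\ge1,\ 0\le j<n_i}\Big).$$

Then $\Phi\circ\mathfrak f=S\Phi$, where $S$ is the direct sum of a permutation matrix and of shifts with weights $2^{-i-j}$. This operator is Hilbert–Schmidt. For the kernel $\langle\Phi(x),\Phi(x')\rangle$, the operator $\mathcal K$ is unitarily equivalent to the restriction of $S$ to the closed span of $\Phi(\mathcal X)$.

The kernel is strictly p.d. Indeed, in a vanishing finite combination of features, the $\phi_i$ force the coefficients of points outside $A$ to be zero. The indicators then do the same for points of $A$. ∎

### A.3 Proof of Proposition 4.1

Write $F=\mathfrak f_2\circ\mathfrak f_{-2}$ as $F(x)=x+hG(h,x)$, where $G$ is smooth and $G(0,\cdot)=v_2+v_{-2}=2v_0$. The field $v_0$ vanishes at the origin, where its Jacobian has determinant $-1$ and hence real eigenvalues of opposite signs. By the implicit function theorem, for small $h>0$ the map $F$ has a hyperbolic saddle $x_*$ near the origin.

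Its local unstable manifold contains a point $y\ne x_*$ and points $y_n\to x_*$ with $F^n(y_n)=y$. If both operators were compact, Theorem 2.4(i) would give
$$\|\psi_y-\psi_{x_*}\|\le\Gamma\|\psi_{y_n}-\psi_{x_*}\|\to0.$$
This contradicts the injectivity of $\psi$. ∎

## B Proof of Theorem 3.1

### B.1 Weights and composition

We use weights $M_p=p!\,m_p$, where $m_0=m_1=1$ and $m_p=q_2\cdots q_p$. They are *admissible* if $1\le q_2\le q_3\le\cdots$ and $\ln q_p=o(p)$. They are *Gevrey* if $q_p=Bp^b$ for some $B,b\ge1$. Admissible weights satisfy $\ln M_p=o(p^2)$ and $M_{p+d}/M_p=e^{o(p)}$.

Every sequence $a_p\ge1$ with $\ln a_p=o(p^2)$ satisfies $a_p\le M_p$, for all $p\ge2$, for some admissible weights. Indeed, take $q_p=\max_{1\le j\le2p}a_j^{2/j}$. Then at least $p/2$ of the factors of $m_p$ are no smaller than $a_p^{2/p}$. If $\ln a_p=O(p\ln p)$, Gevrey weights with large $B,b$ suffice.

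**Lemma B.1 (Composition).** *Let $F:\mathcal X\to\mathcal X$. Suppose that $|g|_p\le A\alpha^pM_p$ for $p\ge0$ and $|F|_p\le\Lambda\tau^pM_p$ for $p\ge1$. Then*
$$|g\circ F|_p\le A(1+\alpha\Lambda)^p\tau^pM_p\qquad(p\ge0).$$

*Proof.* The case $p=0$ is clear. For $p\ge1$, Faà di Bruno's formula gives
$$\frac{|g\circ F|_p}{p!}\le\sum_{j=1}^p\frac{|g|_j}{j!}\sum_{\substack{p_1+\dots+p_j=p\\ p_i\ge1}}\ \prod_{i=1}^j\frac{|F|_{p_i}}{p_i!}.$$
Monotonicity of $(q_p)$ gives $m_im_{i'}\le m_{i+i'-1}$ for $i,i'\ge1$, and hence $m_jm_{p_1}\cdots m_{p_j}\le m_p$. The right-hand side is thus at most $A\tau^pm_p\sum_j\binom{p-1}{j-1}(\alpha\Lambda)^j$. ∎

In particular, every $\mathfrak f_w$ inherits (S), respectively (G), from the modes.

### B.2 A scale of Hilbert spaces

Fix admissible weights. For $s>0$, let $\mathcal E_s$ be the Hilbert space of smooth functions on $\mathcal X$ with
$$\|g\|_s^2:=\sum_{p\ge0}\frac{s^{2p}}{M_p^2}\sum_{|\gamma|=p}\|\partial^\gamma g\|^2_{H^d(\mathcal X)}<\infty.$$
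The Sobolev embedding $H^d(\mathcal X)\subset C(\mathcal X)$ gives
$$|g|_p\le C(d/s)^pM_p\|g\|_s. \tag{7}$$
In the other direction, the inner sum is at most $C(p+1)^d\max_{0\le j\le d}|g|_{p+j}^2$. Since $M_{p+d}/M_p=e^{o(p)}$, this has two consequences. First, for fixed $\sigma<1/s$,
$$|g|_p\le\sigma^pM_p\ \text{ for all }p\quad\Longrightarrow\quad\|g\|_s\le C. \tag{8}$$
Second, for $s<s'$ and $N\ge1$, splitting the series at $p=N$ gives
$$\|g\|_s\le C^N\max_{p\le N+d}\frac{|g|_p}{M_p}+(s/s')^N\|g\|_{s'}. \tag{9}$$

We also need a form of the classical Gorny–Cartan inequality.

**Lemma B.2 (Intermediate derivatives).** *There is $C=C(\mathcal X)$ such that, for all smooth $g$, all $p\ge1$ and all $t\in(0,1]$,*
$$|g|_p\le C^pp!\left(t^{-p}|g|_0+t^p\frac{|g|_{2p}}{(2p)!}\right).$$

*Proof.* Let $P$ be a polynomial of degree at most $2p$. Apply Bernstein's growth inequality in each coordinate of a cube inside $\mathcal X$. It gives $|P|\le C^p|P|_0$ on the unit neighborhood of $\mathcal X$ in $\mathbb C^d$. Cauchy's estimates then yield $|P|_p\le C^pp!\,|P|_0$.

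Fix $x\in\mathcal X$, and let $P$ be the Taylor polynomial at $x$, of degree $2p-1$, of $y\mapsto g(x+t(y-x))$. Then $D^pP(x)=t^pD^pg(x)$ and $|P|_0\le|g|_0+(t\operatorname{diam}\mathcal X)^{2p}|g|_{2p}/(2p)!$. ∎

**Lemma B.3 (Inclusions).** *Let $0<s<s'$.*

*(i) The singular values of the inclusion $\mathcal E_{s'}\to\mathcal E_s$ decay faster than any power.*

*(ii) For Gevrey weights, there is $\beta\in(0,1)$ such that $\|g\|_s\le C|g|_0^\beta$ whenever $\|g\|_{s'}\le1$.*

*Proof.* Let $\|g\|_{s'}\le1$. By (7), $|g|_p\le C_1^{p+1}M_p$ for some $C_1\ge1$.

(i) Let $N\ge d$ and $\delta=\epsilon/q_{3N}$, with $\epsilon\in(0,1)$. Suppose that all derivatives of $g$ of order less than $3N$ vanish on a $\delta$-net of $\mathcal X$. For $p\le2N$, Taylor's formula gives
$$\frac{|g|_p}{M_p}\le\frac{|g|_{3N}\,\delta^{3N-p}}{(3N-p)!\,M_p}\le C_1^{3N+1}\binom{3N}{p}(\delta q_{3N})^{3N-p}\le(C\epsilon)^N.$$
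For a small fixed $\epsilon$, (9) gives $\|g\|_s\le2(s/s')^N$. The vanishing conditions define a subspace of codimension at most $C(Nq_{3N})^d=e^{o(N)}$. The min–max principle proves (i).

(ii) For $g\neq0$, apply Lemma B.2 with $t^{2p}=|g|_0/(C_1^{2p+1}m_{2p})\le1$. Gevrey weights satisfy $m_{2p}\le B4^{bp}m_p^2$, so $|g|_p\le C^{p+1}M_p|g|_0^{1/2}$ for all $p\ge0$. By (9), for some $C_2>1$,
$$\|g\|_s\le C_2^N|g|_0^{1/2}+(s/s')^N.$$
Choose $N=\max\{1,\lceil\ln(1/|g|_0)/(4\ln C_2)\rceil\}$. ∎

### B.3 The equivalences

The implications (d)⇒(b)⇒(a) are immediate.

**(a)⇒(c).** Since $\mathcal H$ contains the coordinates, $\|x-x'\|\le C\|\psi_x-\psi_{x'}\|$. Theorem 2.4 thus gives $\operatorname{diam}\mathfrak f_w(\mathcal X)\le C\theta^n$ for $|w|=n$.

Let $L=\limsup_n\max_{|w|=n}|\mathfrak f_w|_1^{1/n}$, and fix $\Lambda>\max\{L,1\}$. Then $|\mathfrak f_w|_1\le C\Lambda^n$, and the chain rule gives
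$$|\mathfrak f_w|_2\le C\sum_{i<n}\Lambda^{n-i}\Lambda^{2i}\le C\Lambda^{2n}.$$
Fix $x_0\in\mathcal X$, and apply Lemma B.2 to the components of $\mathfrak f_w-\mathfrak f_w(x_0)$, with $p=1$ and $t=\theta^{n/2}\Lambda^{-n}$. We obtain $|\mathfrak f_w|_1\le C\theta^{n/2}\Lambda^n$. Hence $L\le\sqrt\theta\max\{L,1\}$, which forces $L<1$. As $\mathcal X$ is convex, (c) follows.

**(c)⇒(b).** Set $\tau=1/(8d)$, and choose $n\ge1$ with $|\mathfrak f_w|_1\le\tau$ for all $|w|=n$. Choose admissible weights, Gevrey under (G), such that
$$|\mathfrak f_w|_p\le\tau^pM_p\qquad(p\ge2,\ |w|\le n).$$
Put $s_i=2^{i/n}d$ for $-1\le i\le n$. Let $\mathcal H$ consist of the functions $g$ with
$$\|g\|_{\mathcal H}^2:=\sum_{0\le|w|<n}\|g\circ\mathfrak f_w\|_{s_{|w|}}^2<\infty.$$
This space is isometric to a closed subspace of a finite direct sum of Hilbert spaces. By (7), its unit ball is uniformly bounded and uniformly Lipschitz. So $\mathcal H$ is an RKHS with a continuous kernel.

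The space contains every polynomial $g$. To see this, choose $\Lambda\ge1$ with $|\mathfrak f_w|_1\le\Lambda\tau$ for $|w|\le n$, and apply Lemma B.1 with $\alpha=1/\Lambda$. It gives $|g\circ\mathfrak f_w|_p\le A(2\tau)^pM_p$, so $g\circ\mathfrak f_w\in\mathcal E_{2d}$ by (8). Hence the kernel observes the state.

Next, we claim that
$$\|g\circ\mathfrak f_w\|_{s_{|w|}}\le C\|g\|_{\mathcal H}\qquad(|w|\le n). \tag{10}$$
For $|w|<n$, this holds by definition. For $|w|=n$, (7) with $s=s_0=d$ gives $|g|_p\le CM_p\|g\|_{\mathcal H}$. Lemma B.1 with $\alpha=\Lambda=1$, followed by (8) with $s=s_n=2d$, then gives (10).

By (10), for $|w|<n$ the map $g\mapsto g\circ\mathfrak f_u\circ\mathfrak f_w$ is bounded from $\mathcal H$ to $\mathcal E_{s_{|w|+1}}$. By Lemma B.3(i), it is Hilbert–Schmidt into $\mathcal E_{s_{|w|}}$. Summing over $w$ shows that $g\mapsto g\circ\mathfrak f_u$ is Hilbert–Schmidt on $\mathcal H$. Its adjoint is the required operator $\mathcal K_u$.

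**(c)⇒(d) under (G).** We keep the same space. Let $\|g\|_{\mathcal H},\|h\|_{\mathcal H}\le1$. Since $s_i^2=s_{i+1}s_{i-1}$, the Cauchy–Schwarz inequality gives
$$|\langle g\circ\mathfrak f_u,h\rangle_{\mathcal H}|\le\sum_{|w|<n}\|g\circ\mathfrak f_u\circ\mathfrak f_w\|_{s_{|w|+1}}\,\|h\circ\mathfrak f_w\|_{s_{|w|-1}}.$$
Using (10), Lemma B.3(ii) and $|h\circ\mathfrak f_w|_0\le|h|_0$, we obtain $\|\mathcal K_uh\|_{\mathcal H}\le C|h|_0^\beta$ for some $\beta\in(0,1)$.

Let $\rho$ be the uniform distribution. By the uniform Lipschitz bound, $|h|\ge|h|_0/2$ on a homothetic copy of $\mathcal X$ of ratio $c|h|_0$. Therefore $\|h\|_{L^2(\rho)}^2\ge c|h|_0^{d+2}$.

In particular, the covariance $\Sigma$ of $\rho$ is injective. Let $(e_i)$ be an orthonormal eigenbasis, with eigenvalues $\mu_i=\|e_i\|_{L^2(\rho)}^2$. The last two bounds give
$$\|\mathcal K_ue_i\|_{\mathcal H}\le C\mu_i^{\beta/(d+2)}.$$
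The $\mu_i$ decay faster than any power, because the inclusion $\mathcal H\to L^2(\rho)$ factors through $\mathcal E_{s_0}\to\mathcal E_{s_{-1}}$. Take $r=\frac12+\frac{\beta}{2(d+2)}$, and set $B_ue_i=\mu_i^{1/2-r}\mathcal K_ue_i$. Then
$$\sum_i\|B_ue_i\|_{\mathcal H}^2\le C\sum_i\mu_i^{\beta/(d+2)}<\infty,$$
so Assumption 2.3 holds. ∎

## C Proof of Theorem 3.2

We treat both cases together, and show that a random $\xi$ works almost surely. A kernel is called *eligible* if it is continuous and p.d. and satisfies Assumption 2.2, together with Assumption 2.3 in case (ii).

### C.1 A random perturbation

We may assume $A_0,A_1\le1/6$. Fix a Gevrey bump function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$, is supported in $[-1,2]$, and satisfies $\|\chi^{(p)}\|_\infty\le C^{p+1}(p!)^2$. For $l\ge3$, set
$$\varepsilon_l=2^{-l}\inf_{p\ge0}\frac{A_p}{3\cdot2^{lp}\|\chi^{(p)}\|_\infty},\qquad I_l=\{2^{l-1}+1,\dots,2^l-2\}.$$
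Let $\omega_{l,i}\in\{0,1\}$ be independent fair bits, and define
$$\xi(x)=\sum_{l\ge3}\varepsilon_l\sum_{i\in I_l}\omega_{l,i}\,\chi(2^lx-i).$$

At most three bumps of each level overlap, so $|\xi|_p\le A_p$ for every $\omega$. Also, $\xi$ is supported in $[1/2,1]$. Thus $\mathfrak f_0$ has slope in $[1/2,5/6]$. It maps $[0,1/2]$ onto $[0,1/3]$ and $[1/2,1]$ onto $[1/3,2/3]$.

We have $0<\varepsilon_l\le2^{-l}$, and
$$\ln(1/\varepsilon_l)=o(l^2)\ \text{ in case (i)},\qquad \ln(1/\varepsilon_l)=e^{o(l)}\ \text{ in case (ii)}. \tag{11}$$
Indeed, for every $B>0$, the quantity $\ln(A_p/\|\chi^{(p)}\|_\infty)$ is at least $Bp^2-C_B$ in case (i), and at least $Bp\ln p-C_B$ in case (ii). It remains to use $lp-Bp^2\le l^2/(4B)$ and $lp-Bp\ln p\le le^{l/B}$.

### C.2 Eligible observables have small entropy

**Lemma C.1 (Widths).** *Fix $\omega$ and an eligible kernel. For all large $R$ and all $\eta\in(0,1/e]$, the set $\Psi(\mathcal X)$ lies within distance $\eta$ of a subspace of dimension at most*
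$$N_R(\eta):=\begin{cases}\exp\big(R\sqrt{\ln(1/\eta)}\big)&\text{in case (i)},\\ R\,\ln^R(1/\eta)&\text{in case (ii)}.\end{cases}$$

*Proof.* Let $\delta_n=\inf_{\dim V\le n}\sup_x\operatorname{dist}(\psi_x,V)$. Let $\sigma_n$ be the larger of the $(n+1)$-st singular values of $\mathcal K_0$ and $\mathcal K_1$. As in dimension estimates for invariant sets of compact maps [15], write $\mathcal K_u=F_u+E_u$, with $\operatorname{rank}F_u\le n$ and $\|E_u\|\le\sigma_n$.

Every lifted state has the form $\mathcal K_u\psi_y$. If $\psi_y=v+e$ with $v\in V$, then $\mathcal K_u\psi_y=\mathcal K_uv+F_ue+E_ue$. The first two terms lie in $\sum_u(\mathcal K_uV+\operatorname{ran}F_u)$, a space of dimension at most $4n$. Hence
$$\delta_{4n}\le\sigma_n\delta_n. \tag{12}$$
Assumption 2.2 gives $\sigma_n\le Cn^{-1/2}$. Therefore $\delta_{4^m}\le\kappa C^m2^{-m(m-1)/2}$, which proves case (i).

In case (ii), the min–max principle bounds the $(n+1)$-st eigenvalue of $\Sigma_u$ by $\delta_n^2$. Assumption 2.3 then gives $\sigma_n\le C\delta_n^{2r-1}$, and (12) becomes $\delta_{4n}\le C\delta_n^{2r}$. Since $\delta_n\to0$ and $2r>1$, we get $\delta_{4^m}\le\exp(-c(2r)^m)$ for large $m$. ∎

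For an integer $R\ge2$, let $\mathcal G_R$ be the set of functions $g:[0,1]\to\mathbb R$ with the following property. For *some* $\omega$ and *some* eligible kernel, $g$ belongs to $\mathcal H$, the conclusion of Lemma C.1 holds with this $R$, and
$$\|g\|_{\mathcal H},\ \kappa,\ \|\mathcal K_0\|,\ \|\mathcal K_1\|\le R,\qquad\operatorname{diam}\mathcal K_w\Psi(\mathcal X)\le R\,2^{-|w|/R}\ \text{ for all }w. \tag{13}$$
These sets increase with $R$ and are not random.

Every function in an eligible RKHS belongs to some $\mathcal G_R$. Indeed, $\operatorname{diam}\mathfrak f_w(\mathcal X)\le(5/6)^{|w|}$ and $\psi$ is uniformly continuous. Hence all differences $\psi_x-\psi_y$ lie in $\mathcal N$, and Lemma A.1 gives the last bound in (13).

From now on, constants may depend on $R$.

**Lemma C.2 (Regularity and entropy).** *Every $g\in\mathcal G_R$ satisfies $|g(x)-g(y)|\le C|x-y|^{1/R}$. For small $\eta$, the set $\mathcal G_R$ contains an $\eta$-net in the sup norm whose log-cardinality is at most*
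$$\exp\big(C\sqrt{\ln(1/\eta)}\big)\ \text{ in case (i)},\qquad C\ln^C(1/\eta)\ \text{ in case (ii)}.$$

*Proof.* Two points at distance at most $1/3$ lie in the image of a common mode, and their preimages are at most twice as far apart. By induction, points at distance at most $2^{-n}/3$ lie in a common set $\mathfrak f_w(\mathcal X)$ with $|w|=n$. The Hölder bound now follows from (13).

Whatever $\omega$ is, a point $x<1/3$ equals $\mathfrak f_0(3x/2)$, and a point $x\ge1/3$ equals $\mathfrak f_1((3x-1)/2)$. Hence there are words $w_n(x)$ of length $n$, *independent of $\omega$*, with $x\in\mathfrak f_{w_n(x)}(\mathcal X)$. For $n=\lceil R\log_2(R^2/\eta)\rceil$, (13) gives
$$|g(x)-\langle g,\mathcal K_{w_n(x)}\psi_0\rangle|\le\eta. \tag{14}$$

Set $\eta'=(4R)^{-n-1}\eta\ge\eta^C$ and $N=\lfloor N_R(\eta')\rfloor$. Let $P$ be the orthogonal projection onto a subspace given by Lemma C.1 at accuracy $\eta'$. Express $P\mathcal K_uP$, $P\psi_0$ and $Pg$ in an orthonormal basis of that subspace, padded with zeros to dimension $N$. Round all entries to $(\eta'/N)\mathbb Z$. The resulting objects $\tilde K_u,\tilde z_0,\tilde v$ are within $\eta'$ of the originals in norm.

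Along any word, let $z_t\in\Psi(\mathcal X)$ be the exact trajectory from $\psi_0$, and let $\tilde z_t$ be the trajectory of the rounded matrices. Then
$$Pz_{t+1}-\tilde z_{t+1}=P\mathcal K_{u_t}(I-P)z_t+(P\mathcal K_{u_t}P-\tilde K_{u_t})Pz_t+\tilde K_{u_t}(Pz_t-\tilde z_t).$$
The errors $e_t=\|Pz_t-\tilde z_t\|$ thus satisfy $e_0\le\eta'$ and $e_{t+1}\le2R\eta'+2Re_t$. Hence $e_n\le(4R)^n\eta'$. The same decomposition for the output gives
$$|\langle g,z_n\rangle-\langle\tilde v,\tilde z_n\rangle|\le(4R)^{n+1}\eta'=\eta.$$

Together with (14), this shows that two members of $\mathcal G_R$ with the same rounded data differ by at most $4\eta$. There are at most $(CN/\eta')^{2N^2+2N}$ possible rounded data. Choose one representative for each one that occurs, and replace $\eta$ by $\eta/4$. ∎

### C.3 The counting argument

Fix $R$ and rationals $1/3<a<b<2/3$. Let $\Omega_{R,a,b}$ be the set of $\omega$ for which there are $g,h\in\mathcal G_R$ with
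$$h=g\circ\mathfrak f_0,\qquad|g(a)-g(b)|\ge1/R.$$
We show that this set is null.

Let $l$ be large, and put $\varepsilon=\varepsilon_l$ and $\eta=\varepsilon^2$. By (11) and Lemma C.2, in both cases $\mathcal G_R$ contains an $\eta$-net of log-cardinality $2^{o(l)}$. If $\omega\in\Omega_{R,a,b}$, then some pair $\tilde g,\tilde h$ from this net satisfies $|\tilde g(a)-\tilde g(b)|\ge1/(2R)$ and
$$|\tilde g\circ\mathfrak f_0-\tilde h|_0\le2\eta. \tag{15}$$

Fix a pair from the net with $|\tilde g(a)-\tilde g(b)|\ge1/(2R)$. We bound the probability of (15), conditionally on all bits outside level $l$. Let $F$ be the map $\mathfrak f_0$ with the bits of level $l$ set to zero, and let $J_i=[i2^{-l},(i+1)2^{-l}]$ for $i\in I_l$. The intervals $F(J_i)$ have length at most $2^{-l}$, and they cover $[a,b]$ for large $l$.

Call $i\in I_l$ *active* if some $x_i\in J_i$ satisfies
$$|\tilde g(F(x_i)+\varepsilon)-\tilde g(F(x_i))|>4\eta.$$
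Let $\nu$ be the number of active indices.

**Many indices are active.** Start at $y=a$ and move to the right until $y\ge b$, by the following rule. If $|\tilde g(y+\varepsilon)-\tilde g(y)|\le4\eta$, advance by $\varepsilon$. Otherwise, $y\in F(J_i)$ for an active $i$, and we advance by $2^{1-l}$, leaving that interval for good.

There are at most $1/\varepsilon$ steps of the first kind and at most $\nu$ of the second. The walk ends within $2^{1-l}$ of $b$. The Hölder bound of Lemma C.2 gives
$$\frac1{2R}\le\frac{4\eta}{\varepsilon}+C(\nu+1)2^{-l/R}.$$
Since $\eta/\varepsilon=\varepsilon\to0$, we have $\nu\ge c\,2^{l/R}$ for large $l$, uniformly in the pair and in the conditioning.

**Each active index excludes a pattern.** Among the bits of level $l$, the value $\mathfrak f_0(x_i)$ depends only on $(\omega_{l,i-1},\omega_{l,i},\omega_{l,i+1})$. At the two ends of $I_l$, we complete the triple with an unused fair bit. The patterns $(0,0,0)$ and $(0,1,0)$ give the values $F(x_i)$ and $F(x_i)+\varepsilon$. If $i$ is active, these two patterns cannot both be compatible with (15) at the point $x_i$.

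At least $\nu/3$ active indices share a residue modulo $3$, and their triples are independent. Hence (15) has conditional probability at most $(7/8)^{\nu/3}$.

A union bound over the pairs shows that $\Omega_{R,a,b}$ is contained in an event of probability at most
$$\exp\big(2^{o(l)}-c\,2^{l/R}\big).$$
This tends to zero as $l\to\infty$, so $\Omega_{R,a,b}$ is null.

### C.4 Conclusion

Choose $\omega$ outside the countable union of the sets $\Omega_{R,a,b}$, and consider any eligible kernel. For $g\in\mathcal H$, both $g$ and $g\circ\mathfrak f_0=\mathcal K_0^*g$ belong to $\mathcal G_R$ for all large $R$. Hence $g(a)=g(b)$ for all rationals $a,b\in(1/3,2/3)$. By continuity, $\psi$ is constant on $[1/3,2/3]$.

If $\psi$ is constant on a set $J$, it is also constant on $\mathfrak f_u(J)$, because $\psi_{\mathfrak f_u(x)}=\mathcal K_u\psi_x$. The intervals $\mathfrak f_0^n([1/3,1/2])$, $n\ge0$, cover $(0,1/2]$, and consecutive ones share an endpoint. Likewise, the intervals $\mathfrak f_1^n([1/2,2/3])$ cover $[1/2,1)$. Thus $\psi$ is constant on $(0,1)$, and by continuity the kernel is constant. ∎
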